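# BISECTION SEARCH WITH NOISY RESPONSES IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We search for a point $X^*$ in a region of $\mathbb R^d$ of unit diameter. An oracle, queried at $x$, chooses a hyperplane through $x$ and reports the side on which $X^*$ lies. The report is right with probability at least $p>1/2$. The hyperplane may change arbitrarily from call to call, so a majority vote cannot remove the errors. For $d=1$, Waeber, Frazier, and Henderson [*SIAM J. Control Optim.*, 51 (2013), pp. 2261–2279] proved that probabilistic bisection converges geometrically, and they asked for a multivariate version. We give a deterministic algorithm that solves one convex program per query. With $\gamma=p-1/2$, its expected residual after $n$ queries is at most $2\gamma^{-1}\exp(-\gamma^2n/(64(d+1)))$, for every $X^*$ and every such oracle. No algorithm has an exponent larger than $4\gamma^2/d$. Thus cutting-plane methods can withstand any error probability below one half, at a cost of the same order as in one dimension. The proof rests on a pathwise inequality that also covers an unknown and varying $p$.

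**Key words.** noisy bisection, cutting-plane methods, inscribed ellipsoids, stochastic root-finding, geometric rate of convergence

**AMS subject classifications.** 90C25, 62L20, 68W40, 68Q32

## 1. Introduction

The multivariate counterpart of bisection is a cutting-plane method. One queries a point $x$, receives a half-space that has $x$ on its boundary and contains the unknown point $X^*$, and discards the other half. Querying centers of gravity [13, 17] reaches accuracy $\varepsilon$ in $O(d\log(1/\varepsilon))$ steps, and this order is optimal [16]. One reversed half-space, however, discards $X^*$ for good. We study the case in which each half-space may be reversed with probability as large as $1-p<1/2$.

The problem arises in the following settings, among others.

(i) *Root-finding and convex minimization from directions.* The line spanned by a vector field or a subgradient is observed, but its orientation is unreliable and no function values are available.

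(ii) *Feasibility with an unreliable separation routine.* The routine returns one of many separating hyperplanes, possibly a different one at each call, and sometimes mislabels its sides.

(iii) *Boundary detection.* A flat boundary is to be learned from scanned points whose labels may be wrong. Each point defines a hyperplane in the space of boundaries.

For $d=1$ the problem is well understood. Horstein [12] introduced the probabilistic bisection algorithm (PBA), which queries the posterior median, and Burnashev and Zigangirov [2] analyzed a discretization of it. Waeber, Frazier, and Henderson [21] proved that the expected error of the PBA, averaged over a prior, decays geometrically; see also [11, 22]. They listed four directions for further work: finite-time guarantees, guarantees for a fixed $X^*$, an unknown and varying $p$, and an extension to higher dimensions along the lines of the method of centers of gravity. They singled out the updating and storage of the posterior as the obstacle to the last of these.

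For $d>1$ we know of four approaches.

* If the same query always produces the same hyperplane, repetition and backtracking [10] reduce the problem to the noise-free one. This is unavailable when the hyperplane changes.
* One can keep the Bayesian update. The posterior then loses all convexity, and a substitute for the median is guaranteed to cut off only a fraction of order $1/d$ of its mass; compare [9].
* Work on learning noisy half-spaces [1, 5, 6, 7] pools a batch of responses, of size polynomial in $d$, to form each reliable step or cut.
* Paes Leme, Podimata, and Schneider [18] update a log-concave density and query its centroid. Their method tolerates corrupted subgradients, but its error guarantee is of order $d\log n/n$ even without corruption.

To our knowledge, no earlier method keeps the optimal order $d\log(1/\varepsilon)$ when the hyperplanes are arbitrary and a constant fraction of them are reversed.

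We give such a method, the *soft ellipsoid algorithm* (SEA). Our main result is that its expected residual decays geometrically with exponent $(p-1/2)^2/(64(d+1))$, and that this exponent is optimal up to a universal factor for all $d$ and $p$. The bound holds for each $n$ and each fixed $X^*$, and the exponent involves no condition number. The algorithm needs no integration or sampling, and it can be run with a number of stored responses that does not grow with $n$. It also adapts when $p$ tends to $1/2$ near $X^*$ in an unknown way. The SEA therefore addresses all four directions of [21], although for $d=1$ it is not the same algorithm as the PBA.

Several ingredients are borrowed. The piecewise linear loss is the one used for noisy half-spaces in [3, 5, 7], smoothed in the manner of Huber. Replacing hard cuts by a density update that preserves convexity is an idea found in [18]. The ellipsoid is a penalized version of the inscribed ellipsoid of [19], and its optimality condition is of the John–Lewis type [14]. Discarding cuts of low weight follows Vaidya [20]. Reporting a weighted average of the queries follows the accuracy certificates of [15]. The weights of those certificates are computed in hindsight and depend on the orientations of the cuts. The new feature here is a certificate whose weights grow at the optimal geometric rate although *each weight is fixed before the orientation of its cut is seen*. This is what lets the noise average out.

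Section 2 states the problem and section 3 defines the algorithm. Section 4 shows that each query makes a fixed amount of progress. Section 5 contains the main result and its consequences, and section 6 concludes. Proofs not given in sections 4 and 5 are in the appendix. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $m=d+1$.

## 2. Problem statement

Let $D\subset\mathbb R^d$ be a convex polytope with nonempty interior, scaled to have diameter at most $1$. The point $X^*\in D$ is fixed and unknown. At time $n=0,1,\dots$ the searcher chooses $X_n\in D$. The oracle then chooses a hyperplane $H_n$ through $X_n$ by any rule, which may be random and may depend on $X^*$ and on the past. Finally it returns one of the two unit normals $Z_n$ of $H_n$. The response is *correct* if $Z_n\cdot(X^*-X_n)\ge0$.

Let $\mathcal G_n$ be the $\sigma$-field of everything that has happened up to and including the choice of $H_n$. Let $p_n$ be the conditional probability of a correct response given $\mathcal G_n$. Unless stated otherwise, we assume that

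$$p_n\ge p\quad\text{for all }n,\tag{2.1}$$

where $p\in(1/2,1)$ is known. The values $p_n$ themselves are unknown. For $d=1$ there is only one hyperplane through $X_n$, and the case $p_n\equiv p$ is the model of [21].

The *residual* of the $n$th query is

$$R_n=\operatorname{dist}(X^*,H_n)=|Z_n\cdot(X^*-X_n)|\le1 .$$

It is $\mathcal G_n$-measurable, and

$$\mathbb E[Z_n\cdot(X^*-X_n)\mid\mathcal G_n]=(2p_n-1)R_n.\tag{2.2}$$

After $n$ queries the searcher reports probability weights on the queries. We write $\bar X_n$ and $\bar R_n$ for the corresponding averages of $X_0,\dots,X_{n-1}$ and of $R_0,\dots,R_{n-1}$. The performance measure is $\mathbb E[\bar R_n]$.

One cannot ask for $|\bar X_n-X^*|$ to be small in general, because the oracle may use only parallel hyperplanes. The residual does control the usual errors.

(a) *Root-finding.* Suppose that $g(x)\cdot(x-X^*)\ge\alpha|x-X^*|^2$ and $|g(x)|\le L|x-X^*|$ with $\alpha>0$, and that $H_k$ is orthogonal to $g(X_k)$. Then $|X_k-X^*|\le(L/\alpha)R_k$, and so $|\bar X_n-X^*|\le(L/\alpha)\bar R_n$. For $d=1$ we always have $|\bar X_n-X^*|\le\bar R_n$.

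(b) *Convex minimization.* Suppose that $X^*$ minimizes a convex function $f$ on $D$, and that $H_k$ is orthogonal to a subgradient at $X_k$ of norm at most $L$. Then $f(X_k)-f(X^*)\le LR_k$, and so $f(\bar X_n)-f(X^*)\le L\bar R_n$.

(c) *Feasibility.* Suppose that a set $K$ contains the closed ball of radius $\varepsilon$ about $X^*$, and that $H_k$ misses $K$ whenever $X_k\notin K$. Then $\bar R_n\le\varepsilon$ implies that one of the queries lies in $K$.

The conditioning on $H_n$ in (2.1) cannot simply be dropped. Let $D$ be a simplex and $X^*$ a vertex. Suppose that the oracle picks a facet uniformly at random, takes $H_n$ parallel to it, and points toward it. The response is correct with overall probability at least $d/(d+1)$, yet it does not depend on $X^*$. Since no hyperplane is close to all the vertices, $\mathbb E[\bar R_n]$ cannot tend to zero for all of them.

## 3. The soft ellipsoid algorithm

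The algorithm has one parameter $\gamma\in(0,1/2]$. Under (2.1) we take $\gamma=p-1/2$.

### 3.1. Updating process

We record the responses in a convex function on $D$. Put $\Phi_0=1$ and

$$\Phi_{n+1}(y)=\Phi_n(y)+a_n\big(\gamma\,|Z_n\cdot(y-X_n)|-Z_n\cdot(y-X_n)\big),\tag{3.1}$$

where the weight $a_n>0$ is specified below. The update lowers $\Phi_n$ on the indicated side of $H_n$ and raises it, with a slightly larger slope, on the other side. The role of the posterior density is played by $\Phi_n^{-m}$.

It is convenient to work in $\mathbb R^m$, with coordinates numbered $0,\dots,d$. Write $\hat y=(1,y)$ and let

$$\mathcal C=\{t\hat y:\ t\ge0,\ y\in D\}=\{v:\ c_j\cdot v\ge0\text{ for all }j\},$$

where the finitely many nonzero vectors $c_j$ correspond to the facets of $D$. Encode the $n$th response as $u_n=(-Z_n\cdot X_n,\ Z_n)$. Then

$$u_n\cdot\hat y=Z_n\cdot(y-X_n),\qquad |u_n\cdot v|\le v_0\quad\text{for }v\in\mathcal C.\tag{3.2}$$

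If $\Phi_n$ is extended homogeneously to $\mathcal C$, then $\Phi_n^{-m}$ is proportional to the radial projection of $e^{-\Phi_n}$. Instead of computing with this density, we fit an ellipsoid to it by minimizing energy minus entropy.

An ellipsoid is a pair $E=(\mu,\Sigma)$ with $\Sigma$ positive definite, identified with the set $\{\mu+\Sigma^{1/2}\xi:|\xi|\le1\}$. On $E$, the function $v\mapsto u\cdot v$ ranges over $u\cdot\mu\pm\sigma_E(u)$, where $\sigma_E(u)=(u^{\mathsf T}\Sigma u)^{1/2}$. Let $\mathcal E$ be the family of ellipsoids contained in $\mathcal C$, that is, those with $\sigma_E(c_j)\le c_j\cdot\mu$ for all $j$. For $\sigma>0$ define

$$\psi(s,\sigma)=\max_{|\lambda|\le1}\Big\{\lambda s+\frac{1-\lambda^2}{2}\,\sigma\Big\}=\begin{cases}(s^2+\sigma^2)/(2\sigma)&\text{if }|s|\le\sigma,\\ |s|&\text{if }|s|\ge\sigma.\end{cases}\tag{3.3}$$

This function is convex, continuously differentiable, positively homogeneous, and nondecreasing in $\sigma$. It is $1$-Lipschitz in $s$ and $\frac12$-Lipschitz in $\sigma$, and

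$$\max\{|s|,\sigma/2\}\le\psi(s,\sigma)\le\max\{|s|,\sigma\}.\tag{3.4}$$

The objective after $n$ queries is

$$G_n(E)=\mu_0+\sum_{k<n}a_k\Big(\gamma\,\psi\big(u_k\cdot\mu,\sigma_E(u_k)\big)-u_k\cdot\mu\Big)-\frac12\ln\det\Sigma .\tag{3.5}$$

Minimizing $G_n$ over $\mathcal E$ is a convex program in the variables $(\mu,\Sigma^{1/2})$.

### 3.2. The algorithm

For $n=0,1,\dots$ the SEA performs the following steps.

1. Find the minimizer $E_n=(\mu,\Sigma)$ of $G_n$ over $\mathcal E$.
2. Query $X_n=(\mu_1,\dots,\mu_d)/\mu_0\in D$ and form $u_n$ from the response.
3. Set $a_n=\gamma/(16\,\sigma_{E_n}(u_n))$.

After $n\ge1$ queries it reports the weights $a_k/A_n$ for $k<n$, where $A_n=\sum_{k<n}a_k$.

By step 2, $u_n$ is orthogonal to the center of $E_n$. Since $\sigma_E(-u)=\sigma_E(u)$, the weight $a_n$ depends on $H_n$ but not on its orientation. Hence $a_n$ is $\mathcal G_n$-measurable.

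## 4. Progress per query

The PBA lowers the expected posterior entropy by the same amount at each step [21, Theorem 4.1]. The corresponding statement for the SEA concerns $F_n=\inf_{\mathcal E}G_n$, and it holds whatever the oracle says.

**THEOREM 4.1.** *For every sequence of responses and every $n$, the minimizer $E_n$ exists and is unique, and*

$$F_{n+1}\ge F_n+\gamma^2/64 .$$

The key is that the objective grows away from its minimizer at a rate that depends neither on $d$ nor on $n$. To state this, fix an ellipsoid $E^\circ=(\mu^\circ,\Sigma^\circ)$ and put $B=(\Sigma^\circ)^{1/2}$. Every ellipsoid can be written uniquely as

$$E=(\mu^\circ+Bw,\ BP^2B),$$

with $w\in\mathbb R^m$ and $P$ symmetric positive definite. Define $\Delta=|w|+\|P-I\|_F$. Since $\sigma_E(u)=|PBu|$, we have

$$|u\cdot\mu-u\cdot\mu^\circ|\le\sigma_{E^\circ}(u)\,|w|,\qquad|\sigma_E(u)-\sigma_{E^\circ}(u)|\le\sigma_{E^\circ}(u)\,\|P-I\|_F.\tag{4.1}$$

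**PROPOSITION 4.2.** *Let*

$$G(E)=b\cdot\mu+\sum_k\alpha_k\,\psi\big(u_k\cdot\mu,\sigma_E(u_k)\big)-\tfrac12\ln\det\Sigma,$$

*where $b\in\mathbb R^m$, the sum is finite, $\alpha_k\ge0$, and $u_k\ne0$. Suppose that $G$ attains its minimum $F$ over $\mathcal E$ at $E^\circ$. Then for all $E\in\mathcal E$,*

$$G(E)-F\ge\tfrac1{15}\min\{\Delta^2,\Delta/2\}.\tag{4.2}$$

*In particular,*

$$G(E)\ge F+\eta\Delta-4\eta^2\qquad\text{for }0\le\eta\le1/30.\tag{4.3}$$

*Proof.* In the variables $(w,P)$, the objective and the constraints are convex and differentiable, and the constraints can be satisfied strictly. Hence there are Karush–Kuhn–Tucker multipliers $\nu_j\ge0$ for the constraints $\sigma_E(c_j)\le c_j\cdot\mu$ at the minimizer $(0,I)$.

*Step 1: a decomposition.* Let $i$ run over both the terms $k$ and the facets $j$, and let $v_i$ be the corresponding vector $u_k$ or $c_j$. Put

$$\sigma_i=|Bv_i|,\qquad e_i=\frac{Bv_i}{\sigma_i},\qquad t_i=\frac{v_i\cdot\mu^\circ}{\sigma_i},\qquad t_i'=\frac{v_i\cdot\mu}{\sigma_E(v_i)}=\frac{t_i+e_i\cdot w}{|Pe_i|}.$$

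Let $[t]$ denote the point of $[-1,1]$ nearest to $t$. It is the maximizer in (3.3) for $\psi(t,1)$, and also the derivative of $\psi(t,1)$ in $t$.

For a term $k$, put $\lambda_k=[t_k]$ and $\tau_k=\alpha_k\sigma_k(1-\lambda_k^2)/2$. Expanding $\psi(\cdot,1)$ about $t_k$ gives

$$\alpha_k\psi\big(u_k\cdot\mu,\sigma_E(u_k)\big)=\alpha_k\lambda_k\,u_k\cdot\mu+\tau_k|Pe_k|+r_k,\tag{4.4}$$

where

$$r_k=\alpha_k\sigma_k|Pe_k|\int_{t_k}^{t_k'}([s]-\lambda_k)\,ds\ge0.$$

For a facet $j$, put $\tau_j=\nu_j\sigma_j$. Then

$$0=-\nu_j\,c_j\cdot\mu+\tau_j|Pe_j|+r_j,\qquad r_j=\tau_j|Pe_j|(t_j'-1),$$

and $r_j\ge0$ on $\mathcal E$. Adding these identities, we find a constant $b_0$ and a vector $\ell$ such that

$$G=b_0+\ell\cdot w+\sum_i\tau_i|Pe_i|-\ln\det P+\sum_ir_i .$$

All the $r_i$ vanish at $(0,I)$; for facets this is complementary slackness. For a term $k$, the gradient of $r_k$ also vanishes there, since $r_k$ is nonnegative everywhere. The Lagrangian is $G-\sum_jr_j$, and its stationarity at $(0,I)$ says that

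$$\ell=0,\qquad\sum_i\tau_ie_ie_i^{\mathsf T}=I.\tag{4.5}$$

It follows that $\sum_i\tau_i=m$ and $F=b_0+m$. Moreover, $\sum_i\tau_i|Pe_i|\ge\sum_i\tau_i\,e_i^{\mathsf T}Pe_i=\operatorname{tr}P$. Therefore

$$G(E)-F\ge(\operatorname{tr}P-m-\ln\det P)+\sum_ir_i.\tag{4.6}$$

*Step 2: the case $\Delta\le1/2$.* Write $N=\|P-I\|_F$. The eigenvalues of $P$ lie in $[1/2,3/2]$, where $x-1-\ln x\ge(x-1)^2/3$. So the bracket in (4.6) is at least $N^2/3$.

Consider an index with $\tau_i>0$. For a term this means $|t_i|<1$, and for a facet it means $t_i=1$. Put

$$q_i=|Pe_i|(t_i'-t_i)=e_i\cdot w-t_i(|Pe_i|-1).\tag{4.7}$$

Then $|q_i|\le\Delta$, and so $|t_i'-t_i|\le2\Delta\le1$. For a term, and for $|s-t_i|\le1$,

$$|[s]-t_i|\ge\min\{|s-t_i|,\,1-|t_i|\}\ge(1-|t_i|)\,|s-t_i|\ge\tfrac12(1-t_i^2)\,|s-t_i| .$$

Integrating gives $r_i\ge\frac12\tau_i|Pe_i|(t_i'-t_i)^2$. The same inequality holds for a facet, because there $0\le t_i'-t_i\le1$. Since $|Pe_i|\le3/2$, in both cases

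$$r_i\ge\tau_iq_i^2/3.\tag{4.8}$$

With $Q^2=\sum_i\tau_iq_i^2$ we obtain $G(E)-F\ge(N^2+Q^2)/3$. By (4.5), (4.7), and the triangle inequality,

$$|w|=\Big(\sum_i\tau_i(e_i\cdot w)^2\Big)^{1/2}\le Q+\Big(\sum_i\tau_i|(P-I)e_i|^2\Big)^{1/2}=Q+N .$$

Hence $\Delta^2\le(Q+2N)^2\le5(Q^2+N^2)$, and $G(E)-F\ge\Delta^2/15$.

*Step 3: the case $\Delta>1/2$.* The segment from $(0,I)$ to $(w,P)$ is feasible. At its point with distance $1/2$ from $(0,I)$, Step 2 gives $G-F\ge1/60$. Convexity then gives $G(E)-F\ge\Delta/30$, which completes the proof of (4.2). Inequality (4.3) follows because $\eta\Delta-\Delta^2/15\le15\eta^2/4$. ∎

*Proof of Theorem 4.1.* An ellipsoid of $\mathcal E$ with center $\mu$ lies in $\{v\in\mathcal C:v_0\le2\mu_0\}$. This is a bounded set with volume proportional to $\mu_0^m$. Thus $G_0(E)\ge\mu_0-m\ln\mu_0-\text{const}$. On a sublevel set of $G_0$, the ellipsoids are therefore bounded and $\det\Sigma$ is bounded away from zero. So $E_0$ exists.

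Suppose that $E_n$ exists, and apply Proposition 4.2 with $G=G_n$ and $E^\circ=E_n$. Uniqueness of $E_n$ follows from (4.2). Put $\eta=a_n\sigma_{E_n}(u_n)=\gamma/16\le1/32$. Since $u_n\cdot\mu^\circ=0$, (3.4) and (4.1) give

$$G_{n+1}(E)-G_n(E)\ge a_n\Big(\frac\gamma2\,\sigma_E(u_n)-|u_n\cdot\mu|\Big)\ge\frac{\eta\gamma}2-\eta\Delta.\tag{4.9}$$

Adding (4.3), we obtain $G_{n+1}(E)\ge F_n+\eta\gamma/2-4\eta^2=F_n+\gamma^2/64$ for all $E\in\mathcal E$.

Finally, $\eta<1/30$, so (4.2) and (4.9) show that $\Delta$ is bounded on each sublevel set of $G_{n+1}$. Then $\det\Sigma$ is bounded away from zero there, and $E_{n+1}$ exists. ∎

## 5. Main result: Geometric convergence at the optimal rate

For the rest of the paper put

$$c=\frac{\gamma^2}{64(d+1)} .$$

**THEOREM 5.1.** *Run the SEA with $\gamma=p-1/2$. For every $X^*\in D$ and every oracle satisfying* (2.1),

$$\mathbb E\Big[\sup_{n\ge1}e^{cn}\bar R_n\Big]\le\frac2\gamma .$$

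*In particular, $\mathbb E[\bar R_n]\le2\gamma^{-1}e^{-cn}$ for all $n\ge1$.*

The converse involves the capacity $I(p)=\ln2+p\ln p+(1-p)\ln(1-p)$. The inequality $\ln x\le x-1$ shows that $I(p)\le(2p-1)^2$.

**THEOREM 5.2.** *Let $D$ be a cube of diameter $1$. For every $n\ge1$ and every search algorithm, possibly randomized, there are a point $X^*\in D$ and an oracle satisfying* (2.1) *such that*

$$\mathbb E\Big[\min_{k<n}R_k\Big]\ge\frac{1-p}{64\,n\sqrt d}\;e^{-nI(p)/d}.$$

The best possible exponent therefore lies between $\gamma^2/(64(d+1))$ and $4\gamma^2/d$. These bounds differ by a factor of at most $512$, whatever $d$ and $p$ are. We have not tried to optimize the constant $64$. Theorem 5.2 concerns the problem of section 2 as a whole, and a special case such as (b) may be easier. Its proof is in the appendix.

*Sketch of proof of Theorem 5.1.* Theorem 4.1 is used twice. Because $F_n$ is finite and the energy in (3.5) is homogeneous, $\Phi_n$ cannot be negative anywhere. Because $F_n$ grows linearly, the total weight $A_n$ must grow geometrically. Only then does the noise enter. Each weight is fixed before the orientation is drawn, so $\Phi_n(X^*)$ falls by at least $\gamma a_nR_n$ in conditional expectation. It starts at $1$ and stays nonnegative, so $\sum_na_nR_n$ has mean at most $1/\gamma$. Dividing by $A_n$ gives the result.

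### 5.1. Proof of the main result

The deterministic part of the argument is the following certificate.

**PROPOSITION 5.3.** *Let $\gamma\in(0,1/2]$. For every sequence of responses, every $n$, and every $y\in D$,*

$$\sum_{k<n}a_k\,Z_k\cdot(y-X_k)\le1+\gamma\sum_{k<n}a_k\,|Z_k\cdot(y-X_k)|,\tag{5.1}$$

*that is, $\Phi_n(y)\ge0$. Moreover,*

$$1+\tfrac32A_n\ge e^{cn}.\tag{5.2}$$

*Proof.* Write $E_0=(\mu,\Sigma)$. For $t\ge0$, the translate $(\mu+t\hat y,\Sigma)$ belongs to $\mathcal E$. By (3.2) and (3.4), the value of $G_n$ at this translate is $t\,\Phi_n(y)+O(1)$ as $t\to\infty$. Since $F_n>-\infty$, we must have $\Phi_n(y)\ge0$.

For $\theta>0$, the dilate $\theta E_0=(\theta\mu,\theta^2\Sigma)$ also belongs to $\mathcal E$, and

$$G_0(\theta E_0)=\theta\mu_0-m\ln\theta-\tfrac12\ln\det\Sigma .$$

This is smallest at $\theta=1$. Hence $\mu_0=m$ and $F_0=m-\frac12\ln\det\Sigma$.

For each $k$, choose opposite points $\mu\pm\xi$ of $E_0$ with $u_k\cdot\xi=\sigma_{E_0}(u_k)$. By (3.2),

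$$2\sigma_{E_0}(u_k)=u_k\cdot(\mu+\xi)-u_k\cdot(\mu-\xi)\le(\mu_0+\xi_0)+(\mu_0-\xi_0).$$

Together with (3.2) applied to $\mu$, this gives

$$\sigma_{E_0}(u_k)\le m,\qquad|u_k\cdot\mu|\le m.\tag{5.3}$$

By (3.4) and $\gamma\le1/2$, it follows that

$$F_n\le G_n(\theta E_0)\le\theta m\big(1+\tfrac32A_n\big)-m\ln\theta-\tfrac12\ln\det\Sigma .$$

The choice $\theta=(1+\frac32A_n)^{-1}$ yields $F_n\le F_0+m\ln(1+\frac32A_n)$. Theorem 4.1 gives $F_n\ge F_0+n\gamma^2/64$, and (5.2) follows. ∎

*Proof of Theorem 5.1.* The variables $\Phi_k(X^*)$, $a_k$, and $R_k$ are $\mathcal G_k$-measurable, and $\Phi_{k+1}(X^*)\ge0$. By (2.2) and (3.1),

$$\mathbb E[\Phi_{k+1}(X^*)\mid\mathcal G_k]+(2p_k-1-\gamma)\,a_kR_k=\Phi_k(X^*).$$

Here $2p_k-1-\gamma\ge\gamma$, so all the terms are nonnegative. By induction on $k$, they are all integrable. Taking expectations and summing, we find that $W=\sum_{k\ge0}a_kR_k$ satisfies $\mathbb E[W]\le1/\gamma$. By (5.2) and $\bar R_n\le1$,

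$$e^{cn}\bar R_n\le\bar R_n+\tfrac32A_n\bar R_n\le1+\tfrac32W\qquad\text{for all }n\ge1 .$$

The right-hand side has mean at most $1+3/(2\gamma)\le2/\gamma$. ∎

### 5.2. Consistency and robustness

Theorem 5.1 and Markov's inequality give almost sure and finite-time guarantees.

**COROLLARY 5.4.** *In the setting of Theorem 5.1, $\bar R_n=O(e^{-cn})$ almost surely. For $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$ we have $\bar R_n\le\varepsilon$ for all*

$$n\ge\frac{64(d+1)}{\gamma^2}\,\ln\frac{2}{\gamma\delta\varepsilon}.$$

These statements transfer directly to cases (a)–(c) of section 2. In the root-finding case, for example,

$$\mathbb E|\bar X_n-X^*|\le\frac{2L}{\alpha\gamma}\,e^{-cn},$$

so the condition number $L/\alpha$ affects the number of queries only through its logarithm.

In stochastic root-finding, the responses typically become uninformative near $X^*$, and (2.1) fails. Proposition 5.3 assumes nothing about the noise, so it still applies. For a horizon $n\ge1$, put $A=\frac23(e^{cn}-1)$ and

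$$\tilde a_k=\min\{A_{k+1},A\}-\min\{A_k,A\}.$$

By (5.2), the numbers $\tilde a_k/A$ with $k<n$ are probability weights. Let $\tilde R_n$ be the average residual under these weights.

**THEOREM 5.5.** *Run the SEA with any $\gamma\in(0,1/2]$. Suppose that $p_k\ge1/2$ always, and that for some $\rho\ge0$ we have $p_k\ge1/2+\gamma$ whenever $R_k>\rho$. Then*

$$\mathbb E[\tilde R_n]\le2\rho+\frac{3}{2\gamma(e^{cn}-1)} .$$

The algorithm does not use $\rho$. Suppose, for instance, that $p_k-1/2\ge\min\{\delta,\,bR_k^{\kappa-1}\}$ for some $\delta,b>0$ and $\kappa>1$. Fix $\beta>1/2$ and, for large $n$, take

$$\gamma=8\sqrt{\beta(d+1)\ln n/n}.$$

Then $e^{cn}=n^\beta$, and Theorem 5.5 with $\rho=(\gamma/b)^{1/(\kappa-1)}$ gives

$$\mathbb E[\tilde R_n]=O\big((d\ln n/n)^{1/(2\kappa-2)}\big).$$

This holds for all $b$ and $\delta$ and all $\kappa\ge2\beta/(2\beta-1)$, with the same algorithm. It extends to every dimension the one-dimensional rate for the location error that underlies the bounds of Castro and Nowak [4].

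The next result addresses the concern in [21] about tracking the posterior.

**PROPOSITION 5.6.** *Theorems 5.1 and 5.5 and Proposition 5.3 remain true, with $c=\gamma^2/(100(d+1))$, under either of the following modifications.*

(i) *Step 1 returns any ellipsoid of $\mathcal E$, chosen on the basis of the past, with $G_n\le F_n+\gamma^2/40000$.*

(ii) *At most $\lceil512(d+1)/\gamma^2\rceil$ of the terms involving $\psi$ are kept in the objective, and the others are merged into a single linear term by the rule given in the appendix.*

Finally, the method does not need the hyperplanes to pass through a point of our choosing. In the *passive* problem, an arbitrary hyperplane $H_k$ that meets $D$ is announced. The searcher guesses a side, and the oracle then gives a response satisfying (2.1). Even a searcher who knows $X^*$ may disagree with $(1-p)n$ of the first $n$ responses on average.

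**THEOREM 5.7.** *Suppose that every $H_k$ is at distance at least $\rho\in(0,1]$ from $X^*$, and let $n>225(d+1)\ln(3/\rho)$. There is a randomized guessing rule, which minimizes an objective of the form* (3.5) *once per step, whose expected number of disagreements in $n$ steps is at most*

$$(1-p)n+8\sqrt{n(d+1)\ln(3/\rho)} .$$

This is example (iii) of the introduction, also known as online learning of half-spaces with Massart noise. For comparison, the excess over $(1-p)n$ for the efficient algorithm of [8] is of order $n^{3/4}/\rho$, with no dependence on $d$.

The proofs of Theorems 5.5 and 5.7 and of Proposition 5.6 are in the appendix.

## 6. Summary and future research

Noisy bisection extends to every dimension and every $p>1/2$. When the oracle may choose its hyperplanes freely, the optimal exponent of the expected residual has order $(p-1/2)^2/d$. A deterministic algorithm attains this order for each fixed $X^*$ and each finite $n$.

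The following questions remain open here.

(i) *The exact exponent.* Theorems 5.1 and 5.2 determine it only up to a universal factor.

(ii) *An unknown constant $p$.* Any $\gamma\le p-1/2$ gives geometric convergence, but the optimal order needs $\gamma$ comparable to $p-1/2$. We do not know whether one algorithm attains that order for all $p$.

(iii) *Uninformative hyperplanes far from $X^*$.* Theorem 5.5 allows $p_k=1/2$ only when $R_k$ is small. It would be interesting to find the optimal exponent when $p_k\ge1/2$ always and $p_k\ge p$ only on average.

(iv) *Cheaper iterations.* We have counted queries and not arithmetic operations. Successive objectives differ by one term, which suggests that a few Newton steps per query might suffice.

## Appendix. Additional proofs

*Proof of Theorem 5.2.* We work in $[0,1]^d$ and divide distances by $\sqrt d$ at the end. Put $q=1-p$ and

$$M=\big\lceil n\,(4e^{nI(p)}/q)^{1/d}\big\rceil\le 8n\,e^{nI(p)/d}/q .$$

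Let $X^*$ be uniform on the centers of the $M^d$ grid cubes of side $1/M$. Say that a query $x$ *matches* coordinate $i$ if $|x_i-X^*_i|<1/(2M)$. Call it a *hit* if it matches every coordinate.

The oracle takes $H_k$ orthogonal to the axis of the first unmatched coordinate, or to the first axis in the case of a hit. If that coordinate is $i$, the true sign is $+$ when $X_i^*\ge x_i$ and $-$ otherwise. The oracle reports a sign $s_k$ that equals the true sign with probability $p$, independently at each step. Unless $X_k$ is a hit, $R_k\ge1/(2M)$.

We bound the probability of a hit among the first $n$ queries. By conditioning on its random seed, we may assume that the algorithm is deterministic. The value of $X^*$ and the sequence $s\in\{\pm\}^n$ then determine the whole run.

We claim that for each $s$, at most $n^d$ values of $X^*$ lead to a hit. For such a value, let $T_i\in\{0,\dots,n-1\}$ be the first time at which the query matches coordinates $1,\dots,i$. We reconstruct the run from $s$ and $(T_1,\dots,T_d)$. Suppose that the responses before time $k$ are known, so that $X_0,\dots,X_k$ are known. Let $j$ be the number of indices $i$ with $T_i\le k$. If $j\ge1$, the first $j$ coordinates of $X^*$ can be read from $X_{T_j}$. If $j=d$, then $X^*$ is determined. Otherwise, the first unmatched coordinate of $X_k$ is at most $j+1$, so it is determined, and with $s_k$ so is the response. This proves the claim.

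The number of true signs is binomial. Its median is at most $\lceil pn\rceil$, so it exceeds $pn+1$ with probability at most $1/2$. Given $X^*$, a sequence $s$ with at most $pn+1$ true signs has probability at most

$$(p/q)\,p^{pn}q^{qn}=(p/q)\,2^{-n}e^{nI(p)}.$$

Hence

$$\mathbb P(\text{hit})\le\frac12+\frac{n^d}{M^d}\cdot\frac pq\,e^{nI(p)}\le\frac34 .$$

Therefore $\mathbb E[\min_{k<n}R_k]\ge1/(8M)\ge q\,e^{-nI(p)/d}/(64n)$. This holds on average over $X^*$, and so it holds for some fixed $X^*$. ∎

*Proof of Theorem 5.5.* The quantity

$$1+\sum_{k<n}\tilde a_k\big(\gamma R_k-Z_k\cdot(X^*-X_k)\big)$$

is a convex combination of two consecutive values $\Phi_j(X^*)$ and $\Phi_{j+1}(X^*)$. By Proposition 5.3 it is nonnegative. Each $\tilde a_k$ is bounded and $\mathcal G_k$-measurable, so (2.2) gives

$$\mathbb E\sum_{k<n}\tilde a_k(2p_k-1-\gamma)R_k\le1 .$$

If $R_k>\rho$, then $(2p_k-1-\gamma)R_k\ge\gamma R_k$. If $R_k\le\rho$, then $(2p_k-1-\gamma)R_k\ge-\gamma R_k\ge\gamma R_k-2\gamma\rho$. Since $\sum_{k<n}\tilde a_k=A$, we conclude that $\gamma A(\mathbb E[\tilde R_n]-2\rho)\le1$. ∎

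*Proof of Proposition 5.6.* In each case we show that the minimum of the objective rises by at least $\gamma^2/100$ per step. The weights remain $\mathcal G_n$-measurable, so the remaining arguments are unchanged.

(i) Let $E^\circ$ be the exact minimizer of $G_n$, and put $\sigma=\sigma_{E^\circ}(u_n)$. By (4.2), the returned ellipsoid has $\Delta\le\gamma/50\le1/100$. By (4.1), it follows that $|u_n\cdot\mu^\circ|\le\gamma\sigma/50$, and that $\eta=a_n\sigma$ lies in $[0.0618\gamma,\,0.0632\gamma]$. In particular $\eta<1/30$. Inequality (4.9) becomes

$$G_{n+1}(E)-G_n(E)\ge0.48\,\eta\gamma-\eta\Delta .$$

With (4.3) this gives $F_{n+1}-F_n\ge0.48\,\eta\gamma-4\eta^2\ge\gamma^2/100$. The minimum is attained as before.

(ii) Let $G$ be the current objective, with minimizer $E_n$ and minimum $F$. We use the notation of Proposition 4.2. Suppose that $G$ has the maximal number of terms involving $\psi$. Since $\sum_i\tau_i=m$, one of these terms, say $k$, has $\tau:=\tau_k\le\gamma^2/512\le1/2048$.

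The rule is to replace $\psi(u_k\cdot\mu,\sigma_E(u_k))$ by the linear function $\lambda_k\,u_k\cdot\mu$ before the new term is added. The query and the new weight are still computed from $E_n$. By (4.4), the replacement turns $G$ into the convex function $G^-=G-\tau|Pe_k|-r_k$.

Let $\Delta\le1/2$. In Step 2 of the proof of Proposition 4.2, the remainder $r_k$ contributed $\tau q_k^2/3\le\tau/12$ to the lower bound. Also $\tau|Pe_k|\le3\tau/2$. Hence

$$G^--F\ge\Delta^2/15-2\tau .$$

Since $G^-(E_n)\le F$, convexity gives $G^--F\ge(1/30-4\tau)\Delta$ for $\Delta\ge1/2$. Now $1/30-4\tau>1/32\ge\eta$, where $\eta=\gamma/16$. So $G^-\ge F-2\tau+\eta\Delta-4\eta^2$ on all of $\mathcal E$.

Adding the new term and using (4.9), we see that the minimum rises by at least $\gamma^2/64-\gamma^2/256\ge\gamma^2/100$. It is attained as before. By (3.3), the modified objective never exceeds (3.5). The infimum of (3.5) is therefore at least $F_0+n\gamma^2/100$, which is all that the proof of Proposition 5.3 requires. ∎

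*Proof of Theorem 5.7.* Let $u_k\in\mathbb R^m$ be such that $u_k\cdot\hat y$ is the signed distance from $y$ to $H_k$, positive on the side reported by the oracle. Since $H_k$ meets $D$, we have $|u_k\cdot v|\le v_0$ on $\mathcal C$, and (5.3) holds. Use the objective (3.5) with

$$\gamma=2p-1,\qquad a_k=\frac{\eta}{\psi_k},\qquad\eta=\frac18\sqrt{\frac{m\ln(3/\rho)}{n}}<\frac1{120}.$$

Here $\psi_k=\psi(u_k\cdot\mu^\circ,\sigma_{E_k}(u_k))$, and $\mu^\circ$ is the center of the minimizer $E_k$. The number $\psi_k$ does not depend on the orientation of $u_k$.

For either orientation $u$ of $H_k$, guess its positive side with probability $(1+u\cdot\mu^\circ/\psi_k)/2$. By (3.4) this lies in $[0,1]$. The guess is drawn privately, so the probability of disagreeing with the response is

$$\ell_k=(1-u_k\cdot\mu^\circ/\psi_k)/2 .$$

At $E_k$, the new term of the objective equals $\eta(\gamma-1+2\ell_k)=2\eta(\ell_k-(1-p))$. By (4.1), (3.4), and the Lipschitz bounds for $\psi$, its value at another ellipsoid differs from this by at most $2a_k\sigma_{E_k}(u_k)\Delta\le4\eta\Delta$. Since $4\eta<1/30$, the next minimizer exists as in Theorem 4.1. Inequality (4.3), applied with $4\eta$, gives

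$$F_{k+1}\ge F_k+2\eta\big(\ell_k-(1-p)\big)-64\eta^2.\tag{A.1}$$

Now let $\theta=\rho/3$ and consider the fixed ellipsoid $E^*=(1-\theta)m\hat X^*+\theta E_0$, with center $\mu^*$. It belongs to $\mathcal E$, and $G_0(E^*)=F_0+m\ln(3/\rho)$. If $u$ is the correct orientation of $H_k$, then (5.3) gives

$$u\cdot\mu^*-\sigma_{E^*}(u)\ge(1-\theta)m\rho-2\theta m\ge0 .$$

So the new term at $E^*$ is $a_k(\gamma|u_k\cdot\mu^*|-u_k\cdot\mu^*)$, and $\mu^*$ lies on the same side as $\hat X^*$. The conditional mean of this term is $a_k(\gamma-2p_k+1)|u_k\cdot\mu^*|\le0$. By (A.1), the variables $G_k(E^*)\ge F_k$ with $k\le n$ are bounded below by a constant. They therefore form a supermartingale, and

$$\mathbb E[F_n]\le\mathbb E[G_n(E^*)]\le F_0+m\ln(3/\rho).$$

Summing (A.1), we obtain

$$\mathbb E\sum_{k<n}\ell_k-(1-p)n\le\frac{m\ln(3/\rho)}{2\eta}+32\eta n=8\sqrt{nm\ln(3/\rho)} .\qquad∎$$
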